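# Buffered Restore: Optimal Exact Adjustment of Arbitrary Markov Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

The Metropolis–Hastings algorithm makes a Markov chain invariant by making it reversible, so it rejects moves even when the chain needs no correction. The Restore framework avoids this, but its killing rate contains an integral that is rarely computable, and it requires a global positivity condition.

We remove both obstacles. Given a target $\pi$, any transition kernel $Q$ with an evaluable density, and a parameter $b$, we construct an exactly $\pi$-invariant kernel that uses at most $b+2$ pointwise evaluations per step on average. It overrules the move of $Q$ with probability at most
$$\|\pi-\pi Q\|_{\rm TV}+\frac{\chi^2}{2b},$$
where $\chi^2$ is the mean variance of a one-step importance weight. The first term is unavoidable. The second is optimal, including its constant: in the worst case, no exact method with the same guarantee saves more than two evaluations per step. Metropolis–Hastings is the case $b=0$. For nearly invariant chains, the construction preserves the nonreversible relaxation time up to a constant and attains the optimal tradeoff between processors and parallel time.

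## 1 Introduction

Light transport simulation, like Bayesian inference, requires integration against a distribution $\pi$ known only through an unnormalized density $p$. Markov chain Monte Carlo (MCMC) approaches this task in two stages. One first designs a kernel $Q$ that explores the space well, and then *adjusts* it so that $\pi$ becomes invariant. We ask how little the second stage needs to interfere with the first, and at what cost.

**Existing adjustments and where they fall short.** If $X\sim\pi$ and $Y\sim Q(X,\cdot)$, every exact adjustment must discard $Y$ with probability at least
$$\Delta:=\|\pi-\pi Q\|_{\rm TV}.$$
The Metropolis–Hastings (MH) algorithm can discard far more, because it corrects every failure of detailed balance. In doing so, it removes the persistent motion that makes nonreversible chains fast.

Restore [Wang et al. 2021] lets the local process run unmodified, kills it at a suitable rate, and restarts it elsewhere. Holl, Singh and Seidel [2025] brought this idea to rendering and proposed it as a general way to adjust arbitrary Markov processes. However, the killing rate contains the adjoint generator applied to $p$, which for a Markov chain is an integral over all possible predecessors of the current state. The rate must also be nonnegative everywhere. Holl et al. identify the integral as a main practical difficulty. Their experiments avoid it by using MH chains as local dynamics, which makes those dynamics reversible again.

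**Our construction and what it achieves.** We replace the integral by a short random walk of importance weights, stopped when it leaves an interval of length $b$. A mirror image of this test transfers a killed chain to its new starting point. We prove the following.

1. The adjusted chain is exactly invariant for every $b$. No positivity condition, smoothness, normalization constant or bound on the weights is needed (Theorem 5.2).
2. Its killing probability is at most $\Delta+\eta$ at a cost of $\chi^2/(2\eta)+2$ evaluations per step. Averaging a fixed number of weights needs order $\chi^2/\eta^2$ evaluations.
3. Every exact adjustment with this guarantee needs $\chi^2/(2\eta)$ evaluations in the worst case, whatever its killing and transfer rules (Theorem 6.1).
4. A nearly invariant chain keeps its relaxation time $T$ up to a constant. With $K$ processors and bounded weights, the parallel time is of order $T+\chi^2T^2/K$, which is optimal (Theorem 7.1 and Proposition 7.2).

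For example, three evaluations per step make the Euler scheme of a nonreversible diffusion on the torus exactly invariant. At step size $h$, only a fraction $O(h^2)$ of its moves is overruled.

**Outline.** Section 2 discusses earlier work. Section 3 fixes the setting, and Section 4 reviews the known adjustments. Section 5 presents the algorithm, Section 6 its optimality, and Section 7 its convergence. Proofs are in Appendices A–C.

## 2 Related work

**MH in light transport.** Veach and Guibas [1997] introduced MH to rendering. Kelemen et al. [2002] formulated it on the unit cube, with a mixture of small and large steps.

**Restore.** Wang et al. [2021] give the killing rate for diffusions and jump processes. McKimm et al. [2025] learn the regeneration distribution with the fewest regenerations. These works, and Holl et al. [2025], either evaluate the adjoint generator or start from invariant dynamics.

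**Nonreversible adjustment.** Lifted samplers reverse a direction variable upon rejection [Diaconis et al. 2000; Turitsyn et al. 2011]. Our transfer uses this known mechanism; the acceptance tests are what is new. Ma et al. [2019] and Poncet [2017] apply lifting to nonreversible diffusions. The rule of Bierkens [2016] requires an explicit vorticity, and that of Suwa and Todo [2010] allocates probability within an enumerated candidate set.

**Acceptance with several samples.** The closest method is MH with averaged acceptance ratios [Andrieu et al. 2020], which pairs two different tests for a move and its reversal. Park and Atchadé [2020] draw proposals sequentially. Jacob and Thiery [2015] show that a nonconstant decreasing function of the mean of an unbounded nonnegative variable has no nonnegative unbiased estimator. This rules out simply estimating the ideal survival probability. Limits of parallel multiproposal methods are studied by Pozza and Zanella [2024] and Glatt-Holtz et al. [2026].

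**Tools.** Our tests have the form of Wald's [1945] sequential test. The path reversal behind them is related to the matchings in extra head schemes [Holroyd and Peres 2005]. Their analysis uses the finite dam of Moran [1954], the duality of Siegmund [1976], and the second moment argument of Kingman [1962]. To our knowledge, neither the resulting sampler nor the optimal tradeoff was known.

## 3 Markov chain Monte Carlo

### 3.1 Local dynamics and weights

Let $\pi=p\lambda/Z$, where $\lambda$ is a $\sigma$-finite measure on a standard Borel space $E$ and $Z$ is unknown. We write $\pi(f)=\int f\,d\pi$.

Besides the local dynamics $Q$, the user picks a *backward kernel* $R$, which guesses where a state came from, as in Del Moral et al. [2006]. Our only standing assumption is that we can evaluate a finite weight $w\ge0$ with
$$\pi(dx)\,Q(x,dy)=w(x,y)\,\pi(dy)\,R(y,dx)\qquad\text{on }\{p(y)>0\}.\tag{1}$$
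If the kernels have densities $q$ and $r$, and $r(y,x)>0$ whenever $p(x)q(x,y)>0$, then
$$w(x,y)=\frac{p(x)\,q(x,y)}{p(y)\,r(y,x)}.$$
Thus every $Q$ with an evaluable density is covered, by taking $r$ positive. When $R=Q$ is admissible, the inputs are exactly those of MH.

Let $m(y)$ and $\chi^2(y)$ be the mean and variance of $w(\cdot,y)$ under $R(y,\cdot)$. By (1), $m$ is the density of $\pi Q$ with respect to $\pi$ on $\{p>0\}$. Hence $m$ is finite almost everywhere and
$$\Delta=\pi\big((1-m)^+\big).$$

### 3.2 Adjustments

A *call* is one draw from $Q$ or $R$, together with the evaluation of $w$ on the resulting pair.

**Definition 3.1.** An **adjustment** of $Q$ is a randomized procedure that receives $X$ and $Y\sim Q(X,\cdot)$ and returns $X'$, such that $X'\sim\pi$ whenever $X\sim\pi$. For $X\sim\pi$, its **killing probability** is $\mathrm P[X'\ne Y]$. Its **cost** is the expected number of calls, including the one that produced $Y$.

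The killing probability is at least $\Delta$ by the coupling inequality. We call the difference the *excess*.

## 4 Metropolis–Hastings and Restore

**Metropolis–Hastings.** With $R=Q$, MH accepts $Y$ with probability $\min(1,1/w(X,Y))$. Lifted MH uses the same probability for general $R$. Both reject with probability
$$\int\pi(dy)\int R(y,dx)\,\big(1-w(x,y)\big)^+ .$$
This is the formula for $\Delta$, with the mean $m$ replaced by a single noisy weight. Averaging $N$ weights helps slowly: where $m=1$, the excess decays like $\chi/\sqrt N$.

**Example.** Let $\pi$ be uniform on a cycle of length $n$. Let $Q$ step right with probability $2/3$ and left otherwise. Then $\Delta=0$, yet MH rejects a third of all moves and produces a symmetric walk. The relaxation time grows from order $n$ to order $n^2$.

**Restore.** Let $Q$ jump at unit rate, with generator $L=Q-I$, and let regenerations be drawn from $\mu=u\lambda$. The killing rate is
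$$k=\frac{L^*p+cu}{p}=m-1+\frac{cu}{p}.\tag{2}$$
There is no noise here. But one must know $m$ exactly, together with a constant $c$ for which $k\ge0$. Such a constant need not exist.

## 5 The Buffered Restore algorithm

**Core idea.** Relative to the target, mass arrives at $y$ at rate $m(y)$ and should leave at rate $1$. Think of independent weights $W_1,W_2,\dots$ as deliveries, each followed by a demand of one unit. MH settles after every delivery: it discards the surplus $(W_i-1)^+$ and must replace the shortfall $(1-W_i)^+$.

A buffer of capacity $b$ lets most surpluses and shortfalls cancel. The buffer never has to be stored. The fate of one delivered particle, and the origin of one demanded particle, can each be decided by a random walk.

**Algorithm 1.** The capacity $b:E\to[0,\infty)$ is any measurable function. Each $U$ is a fresh uniform variable on $(0,1)$.

```
procedure Forward(x, y)              // does the move x -> y survive?
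    if p(y) = 0: return false
    S = U * w(x, y) - 1
    while 0 < S <= b(y):
        draw z from R(y, .);  S = S + w(z, y) - 1
    return (S <= 0)

procedure Backward(y)                // find a predecessor of y
    S = -U
    repeat:
        draw z from R(y, .);  S = S + 1 - w(z, y)
    until S <= 0 or S > b(y)
    if S <= 0: return z  else: return none

procedure Step(x)
    draw y from Q(x, .)
    if Forward(x, y): return y       // the tour continues
    loop:                            // the tour is killed; transfer
        z = Backward(x)
        if z = none: return x        // the next tour starts here
        x = z
```

**Definition 5.1.** The transition kernel $P$ of `Step` is the **Buffered Restore kernel** with local dynamics $Q$, backward kernel $R$ and capacity $b$.

Between killings, the chain follows the moves of $Q$ unchanged. The start of each new tour depends on the exit point of the previous one, as Holl et al. envisage.

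### 5.1 MH as the unbuffered case

For $b=0$, `Forward` accepts with probability $\min(1,1/w(x,y))$. `Backward` draws once and accepts with probability $\min(1,w(z,y))$. If also $R=Q$, both are MH updates. The states visited, including those inside transfers, then form an MH chain.

### 5.2 Invariance, cost and killing probability

**Theorem 5.2.** *Assume (1). For every capacity $b$:*

1. *`Step` terminates almost surely from $\pi$-almost every state, and $\pi P=\pi$.*
2. *Its cost, including all transfers, is at most $2+\pi(b)$.*
3. *If $b>0$, its killing probability is at most $\Delta+\pi\big(\chi^2/(2b)\big)$.*

*For constant $b\to\infty$, the killing probability tends to $\Delta$, even if the weights have infinite variance.*

The cost bound does not depend on $Q$, $R$ or $p$. A poor backward kernel causes more killings, but it cannot cause bias or break that bound. When $\chi$ is small, the choice $b=1$ already gives an excess of order $\chi^2$, where MH typically has order $\chi$.

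### 5.3 Global dynamics

Since $P$ is invariant, it can serve as the local dynamics of Jump Restore, with killing rate $cu/p$ for any $c>0$. This provides global discovery and independent tours without a positivity condition.

When the original Restore process does exist, the backward transfers can be dropped altogether.

**Corollary 5.3.** *Suppose that $u>0$ on $\{p>0\}$, that the rate (2) is nonnegative for a known $c>0$, and that a finite positive function $\chi_0\ge\chi$ is known. Put $b=\chi_0^2\,p/(cu)$. Then the transfer in `Step` can be replaced by rejection sampling from $\mu$, independently of the exit point. The resulting kernel is $\pi$-invariant and has cost at most $39(1+\pi(b))$.*

## 6 Optimality

We now compare Algorithm 1 with all adjustments in the sense of Definition 3.1. The competitor may know the target completely, inspect $Q$ anywhere, and transfer anywhere.

Fix $\chi_0\in(0,1]$. Let $\mathcal Q$ consist of all $n\times n$ stochastic matrices, for all $n$, whose entries lie in $\{(1\pm\chi_0)/n\}$. Let $\pi$ and $R(y,\cdot)$ be uniform. Then $w=nQ$ and $\chi\le\chi_0$. A call may now read any entry of $Q$, or draw from any row and read the entry drawn.

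**Theorem 6.1.** *Suppose that an algorithm adjusts every $Q\in\mathcal Q$ with cost at most $N$ and excess at most $\eta$. Then $N\eta\ge\chi_0^2/2$.*

Let $N^*(\eta)$ be the least worst-case cost of guaranteeing excess $\eta$ on all instances with $\pi(\chi^2)\le\chi_0^2$. Taking $b=\chi_0^2/(2\eta)$ in Theorem 5.2 gives
$$\frac{\chi_0^2}{2\eta}\;\le\;N^*(\eta)\;\le\;\frac{\chi_0^2}{2\eta}+2\qquad\text{for every }\eta>0 .$$
In particular, the ideal killing probability $\Delta$ can be approached, but it cannot be guaranteed at bounded cost.

## 7 Convergence analysis

### 7.1 Relaxation time

In this section $p>0$, the capacity $b>0$ is constant, and norms are those of $L^2(\pi)$.

For a kernel $G$, let $T(G)$ be the least constant such that every $f$ with $\pi(f)=0$ admits a function $\varphi$ with
$$\varphi-G\varphi=f+\text{const},\qquad\|\varphi\|\le T(G)\,\|f\| .$$
For a $\pi$-reversible kernel, this is the inverse spectral gap. For a $\pi$-invariant one, it is the relaxation time of Chatterjee [2023], which captures nonreversible acceleration.

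**Theorem 7.1.** *Suppose that $|m-1|\le\delta$ and $\chi\le\chi_0$ almost everywhere. Put $\eta=\delta+\chi_0^2/(2b)$, and let $T=T(Q)$ be finite.*

1. *If $\eta T\le1/4$, then $T(P)\le12\,T$.*
2. *If $\delta T\le1/2$ and $w\le\bar w$ for some $\bar w\ge1$, then $T(P)\le4T+32\,\bar w\,\eta\,T^2$.*

In the example of Section 4, a capacity of order $n$ recovers a relaxation time of order $n$.

### 7.2 Parallel execution

The draws inside each test are independent, so $K$ processors can produce them in batches. By Theorem 5.2 and its proof, a step with $b=K$ takes at most four rounds on average. For bounded weights, Theorem 7.1(2) then gives relaxation in
$$O\big(T+\chi_0^2T^2/K\big)\tag{3}$$
rounds.

This also bounds the time to sample to fixed accuracy from an initial law of bounded density. Indeed, the Poisson equation for $P$ telescopes. After a uniformly random number of steps in $\{0,\dots,t-1\}$, the total variation error is therefore $O(T(P)/t)$.

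No algorithm that uses only calls can improve (3), even if it is allowed to be biased.

**Proposition 7.2.** *There is an absolute constant $c_0>0$ such that the following holds. Let $\chi_0\in(0,1)$, and let $\ell\ge1/\chi_0$ be a multiple of $8$. There are two instances with the same weights $w\in\{1\pm\chi_0\}$, with $T\le3\ell$ and $\delta T\le1/2$, and with initial laws of density at most $5$, that have this property.*

*Suppose that an algorithm receives one initial state, makes at most $K$ calls per round at states it has seen, and returns one of those states. If its output law is within $c_0$ of the target in total variation on both instances, then on one of them it needs $c_0(\ell+\chi_0^2\ell^2/K)$ rounds in expectation.*

### 7.3 Example: nonreversible diffusions

Consider $dX=v(X)\,dt+\sqrt2\,dB$ on the torus $\mathbb R^d/\mathbb Z^d$, with smooth drift $v$ and smooth positive invariant density $p$. Let $Q$ be its Euler–Maruyama kernel with step size $h\le1$. Let $R$ be the corresponding kernel for the reversed drift $\hat v=2\nabla\log p-v$.

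**Corollary 7.3.** *With $b=1$, the Buffered Restore kernel is exactly invariant, has cost at most $3$, and has killing probability at most $Ch^2$, where $C$ depends only on $v$ and $p$. Started from $\pi$, it coincides with the Euler–Maruyama chain up to physical time $t$ with probability at least $1-Cth$.*

By expansion (9) below, lifted MH with the same kernels generically rejects with probability of order $h$. Its reversals therefore persist as $h\to0$. Averaging would need order $h^{-2}$ weights per step to match the corollary.

## 8 Conclusion

Any Markov chain with an evaluable density can be made exactly invariant from pointwise evaluations, with a killing probability arbitrarily close to the minimum. We have determined the worst-case cost of doing so to within two calls per step.

The cost bounds hold in expectation, and a single transfer may be long. In high dimension, a small excess requires a backward kernel with moderate $\chi$. Theorem 6.1 concerns Markov adjustments and does not cover methods that learn $Q$ during a run. We have not tested the algorithm in a renderer.

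## A Invariance and cost of Buffered Restore

### A.1 The two tests at one state

Fix $y$ with $p(y)>0$ and $m(y)<\infty$, and drop $y$ from the notation.

| Notation | Description |
|---|---|
| $A(x)$ | Probability that `Forward` accepts the move from $x$ |
| $B(dx)$ | Subprobability law of the state returned by `Backward` |
| $\beta$ | Probability that `Backward` returns `none` |
| $n_F(x)$, $n_B$ | Expected numbers of draws from $R$ in the two tests |

**Lemma A.1.** *For every nonnegative weight function with finite mean,*
$$B(dx)=A(x)\,w(x)\,R(dx),\tag{4}$$
$$\int n_F\,w\,dR+n_B\le1+b,\tag{5}$$
*and, if $b>0$,*
$$\beta\le(1-m)^++\frac{\chi^2}{2b}.\tag{6}$$

*Proof.* Put $I=(0,b]$. For $n\ge1$, let $\Lambda_n$ be the measure under which $s_0$ has Lebesgue measure, $z_1,\dots,z_n$ are independent with law $R$, and
$$s_j=s_{j-1}+\xi_j,\qquad\xi_j=w(z_j)-1\ge-1 .$$
For fixed $z_1,\dots,z_n$, the map $s_0\mapsto s_n$ is a translation. Hence $\Lambda_n$ equally describes a walk that starts at $s_n$ with Lebesgue measure and runs backward with increments $-\xi_n,\dots,-\xi_1$. The events $s_j\in\{0,b\}$ are null, and we ignore them.

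*Identity (4).* In `Forward`, give $x$ the measure $w(x)R(dx)$ and set $z_1=x$. The variable $a=Uw(x)$ then has Lebesgue measure on $(0,w(x))$. The initial value of $S$ is $s_1=a-1$, which corresponds to $s_0=a-w(x)$. So `Forward` is described by $\Lambda_n$ restricted to $\{s_0<0,\ s_1>-1\}$. It accepts after exactly $n-1$ draws on $C_n\cap\{s_1>-1\}$, where
$$C_n=\{s_0<0,\ \ s_1,\dots,s_{n-1}\in I,\ \ s_n<0\}.$$

`Backward` starts from $s_n=-U$ and draws $z_n,z_{n-1},\dots$ in turn. It returns $z_1$ at its $n$th draw on $C_n\cap\{s_n>-1\}$.

The two events are identical for $n=1$. For $n\ge2$ both equal $C_n$, since $s_1>0$ and $s_n\ge s_{n-1}-1>-1$ there. Restricting $z_1$ to a measurable set and summing over $n$ proves (4).

*Bound (5).* `Forward` makes an $n$th draw on the event $\{s_0<0,\ s_1,\dots,s_n\in I\}$. Reading these paths backward from $s_n$ and summing over $n$ gives
$$\int n_F\,w\,dR=\int_I\mathrm P[\text{the }(-\xi)\text{-walk from }s\text{ leaves }I\text{ downward}]\,ds .$$
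For $n\ge1$, `Backward` makes an $(n+1)$th draw on the event $\{s_0,\dots,s_{n-1}\in I,\ s_n<0\}$. Reading these paths forward from $s_0$ gives
$$n_B-1=\int_I\mathrm P[\text{the }\xi\text{-walk from }s\text{ leaves }I\text{ downward}]\,ds .$$
The reflection $s\mapsto b-s$ turns the first integrand into the probability that the $\xi$-walk leaves $I$ upward. The two integrands then sum to at most one, which proves (5). In particular, `Backward` terminates almost surely, and so does `Forward` for $wR$-almost every $x$.

*Bound (6).* Assume $\chi<\infty$. If $\xi=0$ almost surely, then $\beta=0$. Otherwise the $\xi$-walk leaves $I$ almost surely. Let $\psi(s)$ be the probability that it leaves upward from $s$, with $\psi=0$ on $(-\infty,0]$ and $\psi=1$ on $(b,\infty)$. Using common increments shows that $\psi$ is nondecreasing. Moreover, $\psi(s)=\mathrm E\,\psi(s+\xi)$ on $I$.

Let $V\in[0,b]$ be independent of $\xi$, with distribution function equal to $\psi$ almost everywhere. The last identity says that
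$$V':=\min\big(b,(V-\xi)^+\big)$$
has the same law as $V$. Put $D=V-\xi-V'$. Then
$$\mathrm ED=1-m,\qquad D^+=(V-\xi-b)^+\le1,\qquad V'D=bD^+ .$$
After its first draw, `Backward` is at $-U-\xi$. By the same reflection as above,
$$\beta=\mathrm E\big[1-\psi(b+U+\xi)\big]=\mathrm P[U<V-\xi-b]=\mathrm ED^+ .$$
Now square the equation $V-\xi=V'+D$ and take expectations:
$$2b\beta=\mathrm E\xi^2-\mathrm ED^2+2(1-m)\,\mathrm EV .$$
We have $\mathrm E\xi^2=\chi^2+(1-m)^2$, $\mathrm ED^2\ge(1-m)^2$ and $0\le\mathrm EV\le b$. This proves (6). ∎

### A.2 Proof of Theorem 5.2

Let $F(x,dy)=Q(x,dy)A(x,y)$ be the kernel of surviving moves, with $A=0$ where $p(y)=0$. By (1) and (4),
$$\pi(dx)\,F(x,dy)=\pi(dy)\,B(y,dx).$$
Let $\nu=(1-F1)\pi$ be the law of $X$ restricted to the event that `Forward` fails. Taking both marginals gives
$$\pi F=(1-\beta)\pi,\qquad\pi B=\pi-\nu,\qquad\nu(E)=\pi(\beta).\tag{7}$$

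The $(j+1)$th execution of `Backward` in a step takes place at a state with subprobability law $\nu B^j$. By (7),
$$\sum_{j<n}\nu B^j=\pi-\pi B^n\le\pi\qquad\text{for every }n.\tag{8}$$
Thus a step executes `Backward` at most once on average, and the transfer ends almost surely.

The endpoint of the transfer has subprobability law $\beta\sum_j\nu B^j\le\beta\pi$. Both sides have mass $\pi(\beta)$, so they are equal. Hence
$$\pi P=(1-\beta)\pi+\beta\pi=\pi .$$

By (1), (8) and (5), the cost is at most
$$1+\int\pi(dy)\Big[\int n_F(x,y)\,w(x,y)\,R(y,dx)+n_B(y)\Big]\le2+\pi(b).$$
The killing probability is at most $\pi(\beta)$, so (6) gives the third claim.

For the last claim, replace $w$ by $\min(w,M)$ inside `Backward`. This raises the walk at every step, so it can only increase $\beta$. By (6),
$$\beta(y)\le\Big(1-\int\min(w,M)\,dR(y,\cdot)\Big)^++\frac{M^2}{2b}.$$
Integrate against $\pi$, let $b\to\infty$, and then let $M\to\infty$. ∎

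### A.3 Proof of Corollary 5.3

Nonnegativity of (2) means $p(1-m)\le cu$. With the stated capacity, (6) gives $p\beta\le\frac32cu$. Hence $C\beta\le3/4$ for $C=p/(2cu)$.

One run of `Backward` at $y$ is a coin with success probability $\beta(y)$. We use the following theorem of Huber [2016]. If $C>1$ and $C\beta\le1-\varepsilon$, then a $C\beta$-coin can be simulated exactly from at most $9.5\,C/\varepsilon$ flips of a $\beta$-coin on average. For $C\le1$, thinning needs $C$ flips on average. In either case, $38\,C$ flips suffice here.

To transfer, draw $y\sim\mu$ and accept it with probability $C(y)\beta(y)$, taken to be zero if $p(y)=0$. Repeat until acceptance. If $\pi(\beta)=0$, no transfer is ever needed. Otherwise the accepted state has law $\beta\pi/\pi(\beta)$, and invariance follows from (7).

Each trial succeeds with probability $Z\pi(\beta)/(2c)$, so there are $2c/Z$ trials per step on average. By Wald's identity and (5), they cost at most
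$$\frac{2c}{Z}\,\mu\big(38\,C(1+b)\big)=38\big(1+\pi(b)\big).$$
The proposal and `Forward` cost at most $1+\pi(b)$ more. ∎

## B Optimality of Buffered Restore

*Proof of Theorem 6.1.* We hide a small imbalance in the column sums of $Q$. An exact algorithm must correct it, and can do so only by killing.

Fix a small rational $\theta>0$ and put $J=\lceil\theta^{-2}\rceil$. Let $n\to\infty$ along integers for which the proportions below are attainable. The notation $o(1)$ refers to this limit. Constants in $O(\cdot)$ do not depend on $n$ or $\theta$.

*Two ensembles.* Let $g\in\{\pm1\}^n$ be uniform among sign vectors with sum zero, and write $Q(x,y)=(1+\chi_0s_{xy})/n$.

- Under $\mathrm P_0$, the rows of $s$ are independent uniform sign vectors with sum zero, independent of $g$.
- Under $\mathrm P_\theta$, given $g$, the rows are independent and uniform among sign vectors with average $\theta$ on $\{g=1\}$ and $-\theta$ on $\{g=-1\}$.

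In both cases $Q\in\mathcal Q$. Run the algorithm from a uniform $X$, and let $\mathcal L$ be the event that it makes more than $J$ calls. Define $D=g(X')-g(Y)$ outside $\mathcal L$, and $D=0$ on $\mathcal L$.

*Information per call.* Let $\mathrm{KL}$ be the relative entropy of $\mathrm P_0$ with respect to $\mathrm P_\theta$, for the joint law of $g$ and the run truncated after $J$ calls.

The likelihood of a row draw depends only on the entry it reveals. Given $g$ and the past, the unrevealed signs therefore remain uniform subject to their counts. An unrevealed $s_{xy}$ equals $\sigma$ with probability
$$\tfrac12+O(J/n)\ \text{ under }\mathrm P_0,\qquad\tfrac12\big(1+\theta g(y)\sigma\big)+O(J/n)\ \text{ under }\mathrm P_\theta .$$
Reading a new entry thus contributes $-\frac12\log(1-\theta^2)+o(1)$. A row draw contributes
$$-\sum_{y,\sigma}\frac{1+\chi_0\sigma}{2n}\log\big(1+\theta g(y)\sigma\big)+o(1),$$
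which has the same value because $g$ has sum zero. By the chain rule,
$$\mathrm{KL}\le\tfrac12N\theta^2+O(\theta^4)+o(1).$$
Markov's inequality gives $\mathrm P_0[\mathcal L]\le N\theta^2$. Since $\big(\sqrt{\mathrm P_\theta[\mathcal L]}-\sqrt{\mathrm P_0[\mathcal L]}\big)^2\le\mathrm{KL}$, we also have $\mathrm P_\theta[\mathcal L]=O(\theta^2)+o(1)$.

*Moments of $D$.* Under $\mathrm P_0$, the vector $g$ is independent of the run, and $\mathrm E_0\Delta\le\chi_0/\sqrt n$. For distinct states $y,y'$, we have $\mathrm E(g(y)-g(y'))^2=2+2/(n-1)$. Therefore
$$\mathrm E_0D=0,\qquad\mathrm E_0D^2\le2\eta+o(1).$$
Under $\mathrm P_\theta$, exactness gives $\mathrm E_\theta\,g(X')=0$, whereas $\mathrm E_\theta\,g(Y)=\chi_0\theta$. Using $|D|\le2$ and Pinsker's inequality, we obtain
$$\mathrm E_\theta D\le-\chi_0\theta+O(\theta^2)+o(1),\qquad\mathrm E_\theta D^2\le2\eta+O(\theta)+o(1).$$

*Conclusion.* Fix $a>0$. The variational formula for relative entropy gives
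$$\mathrm{KL}\ge a\theta\,\mathrm E_0D-\log\mathrm E_\theta e^{a\theta D}\ge(a\chi_0-a^2\eta)\,\theta^2-O(\theta^3)-o(1).$$
Let $n\to\infty$, divide by $\theta^2$, and let $\theta\to0$. We find $N/2\ge a\chi_0-a^2\eta$ for every $a>0$. This forces $\eta>0$, and the choice $a=\chi_0/(2\eta)$ gives $N\eta\ge\chi_0^2/2$. ∎

## C Convergence of Buffered Restore

### C.1 Proof of Theorem 7.1

Let $(X,Y,X')$ be one step with $X\sim\pi$, and let $\mathcal K$ be the event that `Forward` fails. By Appendix A.2, the laws of $X'$ and $Y$ restricted to $\mathcal K$ are $\beta\pi$ and $\kappa\pi$, where $\kappa=m-1+\beta$. By (6), both $\beta$ and $\kappa$ are at most $\eta$.

Fix $f\ne0$ with $\pi(f)=0$. Let $P^*$ be the adjoint of $P$ in $L^2(\pi)$, and put $\rho=\|(I-P^*)f\|$. Invariance gives
$$e^2:=\mathrm E\big(f(X)-f(X')\big)^2=2\langle f,(I-P)f\rangle\le2\rho\|f\| .$$
Choose $\varphi$ with $\varphi-Q\varphi=f+\text{const}$ and $\|\varphi\|\le T\|f\|$. Then
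$$\|f\|^2=\langle f,(I-P)\varphi\rangle+\Gamma\le\rho\|\varphi\|+\Gamma,$$
where
$$\Gamma=\mathrm E\big[f(X)\big(\varphi(X')-\varphi(Y)\big);\mathcal K\big].$$

*Case 1.* We have $\mathrm E[f(X)^2;\mathcal K]^{1/2}\le e+\sqrt\eta\,\|f\|$. By Cauchy–Schwarz,
$$\Gamma\le\big(2\sqrt\eta\,e+2\eta\|f\|\big)\|\varphi\| .$$

*Case 2.* Since $\beta-\kappa=1-m$, we can write
$$\Gamma=\mathrm E\big[(f(X)-f(X'))\varphi(X');\mathcal K\big]-\mathrm E\big[(f(X)-f(Y))\varphi(Y);\mathcal K\big]+\pi\big((1-m)f\varphi\big).$$
`Forward` accepts at once if $Uw\le1$, so $A\ge1/\bar w$. It follows that $\mathrm E(f(X)-f(Y))^2\le\bar w\,e^2$. Hence
$$\Gamma\le\big(2\sqrt{\bar w\eta}\,e+\delta\|f\|\big)\|\varphi\| .$$

Put $\eta'=\eta$ in the first case and $\eta'=\bar w\eta$ in the second. In both cases the hypothesis gives
$$\|f\|\le T\rho+2T\sqrt{2\eta'\rho\|f\|}+\tfrac12\|f\| .$$
The middle term is at most $\frac14\|f\|+8\eta'T^2\rho$. Therefore
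$$\|f\|\le(4T+32\eta'T^2)\,\|(I-P^*)f\| .$$
By Hilbert space duality, $I-P$ has a right inverse on mean-zero functions with norm at most $4T+32\eta'T^2$. In the first case this is at most $12T$. ∎

### C.2 Proof of Proposition 7.2

The states are pairs $(i,\sigma)\in\mathbb Z_\ell\times\{\pm1\}$. Write $|i|$ for the distance from $i$ to $0$ on the cycle. For $\theta\in\{0,1/20\}$, let $\pi_i\propto e^{\theta|i|/\ell}$ be a probability vector, and put
$$m_i=\frac{\pi_i}{\pi_{i+1}},\quad\varepsilon_i=\frac{m_i-1}{\chi_0},\quad r_i(\sigma)=\frac{1+\sigma\varepsilon_i}2,\quad a_i(\sigma)=\frac{(1+\chi_0\sigma)\,r_i(\sigma)}{m_i}.$$
Since $|m_i-1|\le0.06/\ell$, both $r_i$ and $a_i$ are probability vectors.

Let $\pi(i,\sigma)=\pi_ia_i(\sigma)$. The kernel $Q$ moves from layer $i$ to layer $i+1$ and draws the sign from $a_{i+1}$. The kernel $R$ moves from layer $i+1$ to layer $i$ and draws the sign from $r_i$. In both instances, a move from $(i,\sigma)$ has weight $1+\chi_0\sigma$, and we may take $\delta=0.06/\ell$. The initial layer is uniform on $\{|i|\le\ell/8\}$, with sign drawn from $a_i$. This law has density at most $5$.

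To bound $T$, take $f$ with $\|f\|=1$. Let $\bar f_i$ be its mean on layer $i$, and let $\gamma$ be the unweighted average of the $\bar f_i$. Solve $\Phi_i-\Phi_{i+1}=\bar f_i-\gamma$ with $\Phi_0=0$. Then
$$\varphi(i,\sigma)=f(i,\sigma)-\gamma+\Phi_{i+1}$$
satisfies $\varphi-Q\varphi=f-\gamma$. Since $\sum_i|\bar f_i|\le1.03\,\ell$, we get $\|\varphi\|\le2.03+2.06\,\ell\le3\ell$.

For $\theta=0$, the set $\{|i|\ge\ell/4\}$ has mass at least $1/2$, and reaching it takes at least $\ell/8$ rounds. The expected number of rounds is therefore $\Omega(\ell)$.

The ratio of the two layer distributions differs by a factor of at least $e^{1/80}$ between $\{|i|\le\ell/8\}$ and $\{|i|\ge3\ell/8\}$. Each of these sets contains at least a quarter of the layers. So the two targets are at total variation distance $\Omega(1)$. For small $c_0$, the same holds for the two output laws.

The initial state and each call have likelihood ratio $1+O(\max_i|\varepsilon_i|)$ between the instances. Each thus contributes $O((\chi_0\ell)^{-2})$ to the relative entropy. By the chain rule and Pinsker's inequality, one plus the expected number of calls under $\theta=0$ is $\Omega(\chi_0^2\ell^2)$. Each round makes at most $K$ calls, and combining the two bounds proves the claim. ∎

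### C.3 Proof of Corollary 7.3

A backward draw is $x=y+z$ modulo $\mathbb Z^d$, where $z=h\hat v(y)+\sqrt{2h}\,\zeta$ and $\zeta$ is standard normal. The weight $\tilde w$ formed from the unwrapped Gaussian densities satisfies
$$\log\tilde w=\log\frac{p(y+z)}{p(y)}-\frac z2\cdot\big(v(y+z)+\hat v(y)\big)-\frac h4\big(|v(y+z)|^2-|\hat v(y)|^2\big).$$
Summing over wrappings shows that $w=\mathrm E[\tilde w\mid x]$. Hence $m=\mathrm E\tilde w$ and $\chi^2\le\mathrm E(\tilde w-1)^2$.

The terms linear in $z$ cancel because $v+\hat v=2\nabla\log p$. Put $H=\nabla^2\log p-Dv$. The stationarity equation $\operatorname{div}(\nabla p-pv)=0$ is equivalent to $(|v|^2-|\hat v|^2)/4=\operatorname{tr}H$. Taylor expansion in $\tau=\sqrt h$ therefore gives
$$\tilde w=1+h\big(\zeta^{\mathsf T}H(y)\zeta-\operatorname{tr}H(y)\big)+O(h^{3/2})\tag{9}$$
in mean square, uniformly in $y$. The expansion is justified because, for $|\tau|\le1$, the derivatives of $\tilde w$ in $\tau$ up to order four are bounded by $C'e^{C'|\zeta|}$. In particular, $\chi^2=O(h^2)$.

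The weight $\tilde w$ is unchanged under $(\tau,\zeta)\mapsto(-\tau,-\zeta)$, so $m$ is an even function of $\tau$. Its coefficient of $\tau^2$ vanishes by (9). Hence $m=1+O(h^2)$ uniformly, and $\Delta=O(h^2)$.

Theorem 5.2 with $b=1$ now gives invariance, the cost and the killing probability. A union bound over $\lfloor t/h\rfloor$ stationary steps gives the last claim. ∎
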